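# Linear Programming by One Unconstrained Convex Program: Accuracy of Any Order in the Perturbation Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang obtained an ε-optimal primal and dual pair for a linear program in Karmarkar's form from one unconstrained convex program. Its curvature is of order 1/μ, and μ must shrink in proportion to ε. We show that, for every feasible program and every k, one unconstrained convex program with k blocks of variables and the same curvature needs only μ of order (Kε)^{1/k}/(k²K). Here K is any upper bound on the quadratic growth constant of the linear program. With logarithmically many blocks, μ depends only polylogarithmically on ε. We also show that the exponent 1/k is the best possible, uniformly in the dimension, for data-independent strongly convex perturbations with k blocks whose dual answer is one block or a fixed affine combination of the blocks.

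## 1 Introduction

Fang [7] added the entropic term $\mu\sum_j x_j\log x_j$ to a linear program in Karmarkar's form with $n$ variables and a strictly positive feasible point. The dual of the perturbed problem is unconstrained and convex. His main theorem says that its solution yields an ε-optimal primal and dual pair when $\mu<\exp(1)\,\varepsilon/n$. The curvature of this dual is of order $1/\mu$, so one wants μ to be as large as possible.

Later work improved the theorem in two ways. Without reference to the data, $n$ can be replaced by $\log n$ [8, 18]. For smoothness in the maximum norm this order is optimal [6]. For a fixed program, the primal error decays exponentially in $1/\mu$, although the dual error generally stays of order μ [5]. Weed [18] bounded the primal error by $\Delta\exp(1+\log n-\Delta/\mu)$ for $\mu\le\Delta/(1+\log n)$, where Δ is the cost gap between optimal and nonoptimal vertices. His exponent was sharpened in [14]. A quadratic perturbation gives an exact primal solution below a threshold [12], which was determined in [9]. These data-dependent results take effect only when μ is small enough to distinguish the optimal vertices from their neighbors, and this can require an exponentially small μ.

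In this paper we perturb $k$ copies of the linear program, linked in a chain. The dual is still a single unconstrained convex program with curvature of order $1/\mu$. Let κ be the quadratic growth constant defined in Section 2. It never exceeds $4/\Delta$ and can be exponentially smaller. With curvature measured in the Euclidean norm, we obtain a feasible pair with duality gap at most
$$2\nu(\kappa\nu)^{k-1},\qquad \nu=k(k+1)\mu/2 .$$
Hence, given $K\ge\kappa$ and a small ε, a parameter of order $1/(K\log^2(1/(K\varepsilon)))$ suffices. A second pair, read from the same solution, has gap at most $\mu/2$ whatever κ is. No interior point is needed. We then prove that the order $\mu^k$ is optimal in a class that contains every continuous, strongly convex, data-independent perturbation of $k$ copies.

The contraction factor $\kappa\nu$ is familiar from the proximal point method [11, 17], as is finite termination on linear programs [4]. That method solves a sequence of programs, each built from the solution of the previous one. What is new here is that one program, fixed in advance, has this accuracy, and that its order is optimal. Our optimality conditions form a second order difference inclusion of the type studied by Moroşanu [13]. A different way of correcting regularization bias appears in [10]. One can also minimize a merit function of the primal and dual variables jointly [16]; such programs have more than $n$ variables and lie outside the perturbation framework considered here.

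Sections 2 and 3 set up the perturbed program and its dual. Section 4 proves the main theorem and Section 5 the lower bound. An example follows in Section 6, and some remarks in Section 7.

## 2 Perturbed Chain Program

Let $A$ be an $m\times n$ matrix and $e$ the vector of ones. We study
$$\text{(P)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=0,\quad e^Tx=1,\quad x\ge0,$$
and its linear dual
$$\text{(D)}\qquad \max\ w_{m+1}\quad\text{s.t.}\quad A^Tz+w_{m+1}e\le c .$$
We assume only that (P) is feasible. Write $U$ for the unit simplex, $X$ for the feasible set, $X^*$ for the optimal set and $v^*$ for the optimal value.

As in [7], every $z\in\mathbb R^m$ is completed to a feasible solution of (D) by
$$w_{m+1}(z)=\min_j\,(c-A^Tz)_j. \tag{1}$$
For $x\in X$ put $\operatorname{gap}(x,z)=c^Tx-w_{m+1}(z)$. The pair is *ε-optimal* if its gap is at most ε. If $s=A^Tz+\lambda e-c$ with any real λ, then for all $x\in X$,
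$$\langle s,x\rangle=\lambda-c^Tx,\qquad \operatorname{gap}(x,z)=\max_{v\in U}\langle s,v-x\rangle. \tag{2}$$

Fix $2\le p<\infty$ and $q=p/(p-1)$. The main case is $p=q=2$. Other values allow a comparison with the entropy in the maximum norm. With distances taken in $\|\cdot\|_q$, define
$$\kappa=\sup_{x\in X\setminus X^*}\frac{\operatorname{dist}(x,X^*)^2}{c^Tx-v^*},\qquad 
\alpha=\inf_{x\in X\setminus X^*}\frac{c^Tx-v^*}{\operatorname{dist}(x,X^*)}. \tag{3}$$
Let Δ be the least value of $c^Tx-v^*$ at a nonoptimal vertex. If $X=X^*$, set $\kappa=0$ and $\alpha=\Delta=\infty$.

Write a feasible point as a convex combination of vertices, with total weight $t$ on the nonoptimal ones. Its excess cost is at least $t\Delta$, and its distance to $X^*$ is at most $2t$. Since all distances in $U$ are at most 2,
$$\alpha\ge\Delta/2,\qquad \kappa\le2/\alpha\le4/\Delta. \tag{4}$$

Now fix an integer $k\ge1$ and $\mu>0$, and put
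$$N=k(k+1)/2,\qquad \nu=(p-1)N\mu .$$
For $\mathbf x=(x^1,\dots,x^k)$ with $x^i\in\mathbb R^n$, let
$$x^0=0,\qquad d^i=x^i-x^{i-1},\qquad g(\mathbf x)=\frac\nu2\sum_{i=1}^k\|d^i\|_q^2 .$$
The perturbed program is
$$(\mathrm P_{\mu,k})\qquad \min\ \sum_{i=1}^kc^Tx^i+g(\mathbf x)\quad\text{s.t.}\quad x^1,\dots,x^k\in X .$$

We use two standard facts; see [1] and [3, Chapter 5].

* The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$.
* The conjugate of a closed proper function that is μ-strongly convex in some norm is finite and differentiable. Its gradient is the unique maximizer in the definition of the conjugate, and is $1/\mu$-Lipschitz from the dual norm to that norm.

Let $\|\mathbf x\|_{q,2}^2=\sum_i\|x^i\|_q^2$. By the Cauchy–Schwarz inequality, $\|x^i\|_q^2\le i\sum_l\|d^l\|_q^2$. Hence $\|\mathbf x\|_{q,2}^2\le N\sum_l\|d^l\|_q^2$ for every $\mathbf x$. Since $(p-1)(q-1)=1$, the first fact shows that $g$ is μ-strongly convex with respect to $\|\cdot\|_{q,2}$. This is the reason for the factor $(p-1)N$ in ν.

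Let $y^i$ be the gradient of $\frac12\|\cdot\|_q^2$ at $d^i$, and set $y^{k+1}=d^{k+1}=0$. Then
$$\langle y^i,d^i\rangle=\|d^i\|_q^2,\qquad \|y^i\|_p=\|d^i\|_q,\qquad f^i:=\nabla_{x^i}g=\nu(y^i-y^{i+1}). \tag{5}$$

## 3 Dual of $(\mathrm P_{\mu,k})$

For $\mathbf s=(s^1,\dots,s^k)$ define
$$h(\mathbf s)=\max_{\mathbf x\ge0}\Big[\sum_i\langle s^i,x^i\rangle-g(\mathbf x)\Big]. \tag{6}$$
By the second fact, $h$ is finite, convex and differentiable, and $\nabla h(\mathbf s)$ is the maximizer. A point $\mathbf x\ge0$ is this maximizer exactly when
$$s^i\le f^i\quad\text{and}\quad\langle s^i,x^i\rangle=\langle f^i,x^i\rangle\qquad(i=1,\dots,k). \tag{7}$$

To compute $h$, attach multipliers $t^i\ge0$ to the constraints $x^i\ge0$. Form the tail sums $S^i=\sum_{l\ge i}s^l$ and $T^i=\sum_{l\ge i}t^l$. The Lagrangian of (6) is
$$\sum_i\Big[\langle S^i+T^i,d^i\rangle-\frac\nu2\|d^i\|_q^2\Big].$$
The constraints are linear, so strong duality holds. Maximizing over the free vectors $d^i$ gives
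$$h(\mathbf s)=\frac1{2\nu}\min\Big\{\sum_i\|S^i+T^i\|_p^2\ :\ T^1\ge T^2\ge\dots\ge T^k\ge0\Big\}. \tag{8}$$

Our unconstrained program is
$$(\mathrm D_{\mu,k})\qquad \min_{z^i\in\mathbb R^m,\ \lambda_i\in\mathbb R}\ h(\mathbf s)-\sum_i\lambda_i,\qquad\text{where } s^i=A^Tz^i+\lambda_ie-c .$$
The gradient of its objective in the block $(z^i,\lambda_i)$ is $(Ax^i,\ e^Tx^i-1)$, where
$$\mathbf x=\nabla h(\mathbf s). \tag{9}$$

The program $(\mathrm P_{\mu,k})$ has a unique solution. Its objective is differentiable and its constraints are linear, so Karush–Kuhn–Tucker multipliers $(z^i,\lambda_i)$ exist. They satisfy (7) with a feasible $\mathbf x$. Thus the dual gradient vanishes there, and they solve $(\mathrm D_{\mu,k})$.

Conversely, at any solution of $(\mathrm D_{\mu,k})$ the point (9) is feasible and satisfies (7). These are the Karush–Kuhn–Tucker conditions of $(\mathrm P_{\mu,k})$. We have proved the following.

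**Theorem 1:** *If (P) is feasible, then $(\mathrm D_{\mu,k})$ is an unconstrained convex program in $k(m+1)$ variables that attains its minimum. At every minimizer, (9) gives the solution of $(\mathrm P_{\mu,k})$. The function $h$ does not depend on $A$ or $c$, and*
$$\|\nabla h(\mathbf s)-\nabla h(\mathbf s')\|_{q,2}\le\mu^{-1}\|\mathbf s-\mathbf s'\|_{p,2}. \tag{10}$$

**Observation 1:** The parameter μ has the same meaning here as in [7]. The gradient of Fang's function $\mu\log\sum_j\exp(s_j/\mu)$ has Lipschitz constant $1/(2\mu)$ in the Euclidean norm, and $1/\mu$ from $\ell_\infty$ to $\ell_1$. For $p=2$, (10) matches the first constant within a factor of 2. For $p=2\log n$ and $n\ge3$, it matches the second within a factor of $n^{2/p}=\exp(1)$.

**Observation 2:** For $p=2$, problem (8) splits into $n$ monotone least squares fits of length $k$. Each is solved exactly in $O(k)$ operations by pooling adjacent violators and clipping at zero [2]. The conversion (9) then reads
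$$x^i=\nu^{-1}\sum_{l\le i}(S^l+T^l).$$
So the dual objective and its gradient cost $k$ products with each of $A$ and $A^T$, plus $O(kn)$ operations. For $k=1$ we recover the classical quadratic penalty $h(s)=\|s_+\|_2^2/(2\mu)$.

## 4 ε-Optimal Pairs

Take any solution of $(\mathrm D_{\mu,k})$ and define $\mathbf x$ by (9). Put
$$\gamma_i=c^Tx^i-v^*,\qquad \delta_i=\operatorname{dist}(x^i,X^*).$$

We first show that the links $d^i$ contract. Fix any $x^*\in X^*$, and let $b_i=\langle y^i,x^*-x^i\rangle$ and $b_{k+1}=0$. By (2), (7) and (5),
$$\gamma_i=\langle s^i,x^*-x^i\rangle\le\langle f^i,x^*-x^i\rangle=\nu\big(b_i-b_{i+1}-\|d^{i+1}\|_q^2\big).$$
Downward induction on $i$ gives
$$\nu b_i\ge\gamma_i\ge0\qquad\text{for every } i \text{ and every } x^*\in X^*. \tag{11}$$

For a given $i$, choose $x^*$ nearest to $x^i$. Then (11) and Hölder's inequality yield
$$\gamma_i\le\nu\|d^i\|_q\,\delta_i. \tag{12}$$
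Since $\delta_i^2\le\kappa\gamma_i$, we get $\delta_i\le\kappa\nu\|d^i\|_q$. With the same $x^*$, the inequality $b_{i+1}\ge0$ gives
$$\|d^{i+1}\|_q^2\le b_{i+1}+\|d^{i+1}\|_q^2=\langle y^{i+1},x^*-x^i\rangle\le\|d^{i+1}\|_q\,\delta_i .$$
Therefore
$$\|d^{i+1}\|_q\le\delta_i\le\kappa\nu\|d^i\|_q. \tag{13}$$
Because $\|d^1\|_q=\|x^1\|_q\le1$, it follows (with $0^0=1$) that
$$\|d^i\|_q\le(\kappa\nu)^{i-1},\qquad\delta_i\le(\kappa\nu)^i. \tag{14}$$

The last copy is attached to only one link, so $f^k=\nu y^k$. From (2) and (7),
$$\operatorname{gap}(x^k,z^k)\le\max_{v\in U}\nu\langle y^k,v-x^k\rangle\le2\nu\|d^k\|_q\le2\nu(\kappa\nu)^{k-1}. \tag{15}$$
Also, (12) and (14) give $\gamma_k\le\nu(\kappa\nu)^{2k-1}$.

Suppose next that $k\ge2$ and $\nu(\kappa\nu)^{k-2}<\alpha$. If $\delta_{k-1}$ were positive, then (12) and (14) would give $\gamma_{k-1}<\alpha\delta_{k-1}$, contrary to (3). So $\delta_{k-1}=0$. Then $d^k=0$ by (13), and the gap in (15) is zero.

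Finally we derive a bound that does not involve the data. Define
$$\bar x=\frac1N\sum_i i\,x^i,\qquad\bar z=\frac1N\sum_i i\,z^i,$$
and define $\bar s$ and $\bar\lambda$ with the same weights. By (2),
$$\langle\bar s,\bar x\rangle=\bar\lambda-c^T\bar x=\frac1N\sum_i i\langle s^i,x^i\rangle .$$
Using (7) and summing by parts, we obtain
$$\operatorname{gap}(\bar x,\bar z)\le\frac1N\max_{v\in U}\sum_i i\langle f^i,v-x^i\rangle
=\frac\nu N\max_{v\in U}\sum_i\Big[\langle y^i,v-x^{i-1}\rangle-i\|d^i\|_q^2\Big].$$
The $i$-th bracket is at most $2\|d^i\|_q-i\|d^i\|_q^2\le1/i$, so the sum is at most $1+\log k$. When $p=2$ we have $y^i=d^i$, and the bracket is at most
$$\tfrac12\|v-x^{i-1}\|_2^2-\tfrac12\|v-x^i\|_2^2 .$$
In that case the sum is at most $\frac12\|v\|_2^2\le\frac12$.

These estimates give our main result.

**Theorem 2:** *Let (P) be feasible, let $k\ge1$ and $\mu>0$, and put $\nu=(p-1)k(k+1)\mu/2$. Take any optimal solution of $(\mathrm D_{\mu,k})$ and convert it by (9) and (1).*

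*(a) The last block gives a feasible pair with*
$$\operatorname{gap}(x^k,z^k)\le2\nu(\kappa\nu)^{k-1},\qquad c^Tx^k-v^*\le\nu(\kappa\nu)^{2k-1}.$$
*In particular, for any $\varepsilon>0$ and any positive $K\ge\kappa$, this pair is ε-optimal when*
$$\mu\le\frac{2\,(K\varepsilon/2)^{1/k}}{(p-1)\,k(k+1)\,K}. \tag{16}$$

*(b) If $k\ge2$ and $\nu(\kappa\nu)^{k-2}<\alpha$, this pair is exactly optimal for (P) and (D).*

*(c) The averaged pair $(\bar x,\bar z)$ is feasible and has gap at most $(p-1)(1+\log k)\mu$. For $p=2$ its gap is at most $\mu/2$.*

**Observation 3:** Take $p=2$ and $\mu=1/(k(k+1)K)$, so that $K\nu=1/2$. The last pair is then ε-optimal once $k\ge\log_2(2/(K\varepsilon))$. It is exactly optimal once $k\ge2$ and $k>1+\log_2(1/(K\alpha))$. Thus, for a given $K$, both ε and α enter μ only through their logarithms.

**Observation 4:** By (4) and part (b), two blocks give an exactly optimal primal and dual pair when $\mu<\Delta/(6(p-1))$. Neither uniqueness nor nondegeneracy is required. For $p=2\log n$ this is, up to an absolute constant, the range $\mu\le\Delta/(1+\log n)$ in which [18] gives an exponentially small primal error.

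## 5 Optimality of the Order

We now ask whether a different perturbation of $k$ copies could do better. Call $g$ a *$(k,\mu)$-perturbation* if it is continuous on $U^k$, μ-strongly convex there in the Euclidean norm, and chosen independently of $A$ and $c$. Its primal program minimizes $\sum_ic^Tx^i+g(\mathbf x)$ over $X^k$. Its unconstrained dual is
$$\min_{z^1,\dots,z^k}\ \max_{\mathbf x\in U^k}\Big[\sum_i\langle A^Tz^i-c,\ x^i\rangle-g(\mathbf x)\Big]. \tag{17}$$
At a solution of (17) the gradient vanishes, so the inner maximizer is feasible and solves the primal program.

This class contains the entropic and quadratic perturbations, with $k=1$. It contains $k$ independent copies of either one, with parameters at least μ. It also contains our chain for every $p$, once the variables $\lambda_i$ are minimized out.

To allow for extrapolation, fix weights $\theta\in\mathbb R^k$ with $\sum_i\theta_i=1$, and let $\Theta=\sum_i|\theta_i|\ge1$. For now assume $\mu\le1$, and put
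$$\rho=\frac{\mu}{256\,\Theta\,(k+1)\sqrt k}. \tag{18}$$
We first construct a difficult cost function of one variable, and then encode it in a linear program. The construction changes the cost on smaller and smaller intervals, in the spirit of the resisting oracles of [15].

### A cost function of one variable

Let $R$ be continuous and μ-strongly convex on $[0,1]^k$, and equal to $+\infty$ elsewhere. Call $\varphi:\mathbb R\to\mathbb R$ *admissible* if $\min\varphi=0$, its derivative is continuous and piecewise linear with slopes in $[\frac12,\frac32]$, and $|\varphi'(t)-(t-\frac12)|\le\frac14$ for all $t$.

Let $u=u(\varphi)$ be the minimizer of
$$J(u)=\sum_i\varphi(u_i)+R(u),$$
and let $a=a(\varphi)$ have entries $a_i=\varphi'(u_i)$. The minimizer is characterized by $-a\in\partial R(u)$. We claim that some admissible φ satisfies
$$|a_i|\ge2\rho^k\quad(i=1,\dots,k),\qquad|\langle\theta,a\rangle|\ge2\rho^k. \tag{19}$$

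Put $r_j=\rho^{j-1}/4$. Say that an admissible φ has *depth $j$* if the following hold for $u=u(\varphi)$:

(i) $\varphi'$ has slope 1 on $[u_i-r_j,u_i+r_j]$ for every $i$;

(ii) some $j$ of the numbers $u_i$ are pairwise at least $2r_j$ apart;

(iii) $|\varphi'(t)-(t-\frac12)|\le\frac14-r_j$ for all $t$.

The function $\frac12(t-\frac12)^2$ has depth 1, and no function has depth greater than $k$. Choose φ of the largest possible depth $j$. Write $r=r_j$ and $r'=r_{j+1}=\rho r$, and call the $j$ points in (ii) *leaders*.

Every $u_i$ is at distance less than $2r'$ from a leader, since otherwise φ would have depth $j+1$. This leader is unique, so the indices split into $j$ clusters. Let Π be the orthogonal projection of $\mathbb R^k$ that subtracts from each entry the mean over its cluster.

Let $\sigma=32\Theta r'$, and let $\mathbf 1\in\mathbb R^k$ be the vector of ones. For each $\beta\in\{0,\sigma,\dots,(k+1)\sigma\}$, let η minimize
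$$R(u+\eta)+\langle a+\beta\mathbf 1,\eta\rangle+\tfrac12\|\Pi\eta\|_2^2 .$$
Then
$$-(a+\beta\mathbf 1+\Pi\eta)\in\partial R(u+\eta). \tag{20}$$
Compare this with $-a\in\partial R(u)$. Strong convexity gives $\mu\|\eta\|_2^2\le-\langle\beta\mathbf 1+\Pi\eta,\eta\rangle\le\beta\sqrt k\,\|\eta\|_2$. By (18),
$$\|\eta\|_2\le\beta\sqrt k/\mu\le r/8,\qquad\beta\le r/8 .$$

For a cluster $C$, let $\psi_C$ be β minus the mean of η over $C$, so that $|\psi_C|\le r/4$. Let $\chi_C$ equal 1 within distance $r/2$ of the leader of $C$, vanish beyond distance $r$, and be linear in between. Define $\varphi_\beta$ by
$$\varphi_\beta'=\varphi'+\sum_C\psi_C\chi_C,\qquad\min\varphi_\beta=0 .$$
The supports of the $\chi_C$ have disjoint interiors, and $\varphi'$ has slope 1 on them. Slopes change by at most $\frac12$, and values of the derivative by at most $r/4$. Thus $\varphi_\beta$ is admissible and satisfies (iii) for $j+1$.

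For $i\in C$, the interval of radius $r'$ around $u_i+\eta_i$ lies within $3r'+r/8\le r/2$ of the original leader. Hence $\varphi_\beta'$ has slope 1 on that interval, and
$$\varphi_\beta'(u_i+\eta_i)=a_i+\eta_i+\psi_C=a_i+\beta+(\Pi\eta)_i .$$
By (20),
$$u(\varphi_\beta)=u+\eta,\qquad a(\varphi_\beta)=a+\beta\mathbf 1+\Pi\eta. \tag{21}$$
In particular $\varphi_\beta$ also satisfies (i) for $j+1$.

The displaced leaders are still more than $2r'$ apart. As $j$ is maximal, each $u_i+\eta_i$ must lie within $2r'$ of a displaced leader. This must be its own leader, because the others are at distance at least $2r-2r'-r/4>2r'$. So $\eta_i$ differs from the displacement of its leader by at most $4r'$. It follows that
$$\|\Pi\eta\|_\infty\le8r'=\sigma/(4\Theta). \tag{22}$$

Consider the $k+1$ linear forms $L$ that occur in (19). Each has coefficients with sum 1 and absolute sum at most Θ. For each form, $|L(a)+\beta|<\sigma/2$ holds for at most one of the $k+2$ values of β. Hence some β avoids all of these inequalities. For that β, (21) and (22) give
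$$|L(a(\varphi_\beta))|\ge\sigma/4=2\Theta\rho^j\ge2\rho^k$$
for every form $L$. This proves (19).

### The linear program

Let $M=\lceil7\Theta\sqrt k\,\rho^{-k}\rceil$ and $n\ge4M+3$. Given a $(k,\mu)$-perturbation $g$, let $R(u)$ be its value at the point with blocks $(u_i,1-u_i,0,\dots,0)$. This $R$ is continuous and μ-strongly convex on $[0,1]^k$. Choose φ as in (19), with $u=u(\varphi)$ and $a=a(\varphi)$.

The minimizer $t_0$ of φ lies in $[\frac14,\frac34]$. The bounds on the slopes of $\varphi'$ give
$$\varphi(t)\ge\tfrac14(t-t_0)^2,\qquad\varphi(t)\ge\tfrac13\varphi'(t)^2. \tag{23}$$
Put $t_l=t_0+l/M$, where $l$ runs over $n-2$ consecutive integers that include $-2M,\dots,2M$. By uniform continuity, choose $0<\tau\le1/M$ so that $g$ changes by at most $M^{-2}$ when each block moves by at most $2\tau$ in $\ell_1$.

The program has variables $x=(x',x'',(x_l)_l)\in U$ and is
$$\min\ \sum_l\frac{\varphi(t_l)}\tau x_l\quad\text{s.t.}\quad
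\frac{x'}{1-\tau}-\sum_l\frac{t_l}\tau x_l=0,\qquad
\frac{x'+x''}{1-\tau}-\sum_l\frac{x_l}\tau=0. \tag{24}$$
Its feasible points are $((1-\tau)\xi,\ (1-\tau)(1-\xi),\ \tau\pi)$, where π is a probability vector with mean $\xi=\sum_l\pi_lt_l\in[0,1]$. Some of them are strictly positive. The cost is $\sum_l\pi_l\varphi(t_l)$. So $v^*=0$, and the unique optimum $x^*$ has $\pi_0=1$. Moreover,
$$\|x-x^*\|_1\le2|\xi-t_0|+2\tau(1-\pi_0)\le4\sum_l\pi_l|t_l-t_0|.$$
By Jensen's inequality and (23), $\|x-x^*\|_1^2\le64\,c^Tx$. Thus $\kappa\le64$ for every $q$.

Take a solution $(z^i)$ of (17), with inner maximizer $(x^i)$. Let $\xi_i$ be the mean belonging to $x^i$, and let $\zeta_i$ be the first component of $z^i$. We show that $\zeta_i$ is close to $-a_i$.

By Jensen's inequality, the perturbed optimal value is at least $J(\xi)-M^{-2}$, where now $\xi=(\xi_1,\dots,\xi_k)$. Representing each $u_i$ by its two neighboring grid points shows that this value is at most $J(u)+3k/(16M^2)+M^{-2}$. Since $J$ is $\frac12$-strongly convex,
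$$\|\xi-u\|_2\le\frac{3\sqrt k}M,\qquad|\varphi'(\xi_i)-a_i|\le\frac{9\sqrt k}{2M}. \tag{25}$$

Next, in the inner maximization of (17), move the whole mass τ on the grid variables of block $i$ to one index $l$. This cannot increase the objective. Together with Jensen's inequality, this gives
$$\varphi(\xi_i)+\zeta_i\xi_i\le\varphi(t_l)+\zeta_it_l+M^{-2}.$$
Choose $t_l$ at a distance $\ell\in[1/M,2/M]$ from $\xi_i$, on the side opposite to the sign of $\varphi'(\xi_i)+\zeta_i$. Then
$$|\varphi'(\xi_i)+\zeta_i|\,\ell\le\tfrac34\ell^2+M^{-2},$$
so $|\varphi'(\xi_i)+\zeta_i|\le5/(2M)$. With (25), we get $|\zeta_i+a_i|\le7\sqrt k/M\le\rho^k/\Theta$. Now (19) yields
$$|\varphi'(\xi_i)|\ge\rho^k,\qquad|\zeta_i|\ge\rho^k,\qquad\Big|\sum_i\theta_i\zeta_i\Big|\ge\rho^k. \tag{26}$$

By (23) and (26), each primal block has error $c^Tx^i\ge\varphi(\xi_i)\ge\rho^{2k}/3$.

For the dual error, take any $z$ with first component ζ, and let $s=A^Tz-c$. The entries of $s$ belonging to $x'$ and $x''$ differ by $\zeta/(1-\tau)$. Both corresponding entries of $x^*$ are at least $(1-\tau)/4$. By (2),
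$$v^*-w_{m+1}(z)=\sum_jx^*_j\big(\max_{j'}s_{j'}-s_j\big)\ge|\zeta|/4 .$$
By (26), this is at least $\rho^k/4$ for each $z^i$ and for $\sum_i\theta_iz^i$.

To treat a general $K$, apply the construction to $(K/64)g$, and multiply the resulting cost vector by $64/K$. For $g$ and this cost the primal blocks are unchanged, the dual blocks and all errors are multiplied by $64/K$, and $\kappa\le K$. We arrive at the following.

**Theorem 3:** *Let $k\ge1$, $K>0$ and $0<\mu\le1/K$. Fix weights θ with sum 1 and absolute sum Θ, and put*
$$\rho_K=\frac{K\mu}{2^{14}\,\Theta\,(k+1)\sqrt k}.$$
*For every $n\ge4\lceil7\Theta\sqrt k\,\rho_K^{-k}\rceil+3$ and every $(k,\mu)$-perturbation, there is a program (P) with $m=2$, a strictly positive feasible point and $\kappa\le K$, such that at every solution of (17):*

*(a) each of $z^1,\dots,z^k$ and $\sum_i\theta_iz^i$, completed by (1), has dual error at least $\rho_K^k/K$;*

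*(b) every convex combination of $x^1,\dots,x^k$ has primal error at least $\rho_K^{2k}/K$.*

**Observation 5:** Both orders in Theorem 2(a), namely $\mu^k$ for the pair and $\mu^{2k}$ for the primal solution, are therefore optimal in this class. Suppose a scheme of this kind, with a parameter $\mu\le1/K$ independent of $n$, gives an ε-optimal pair for all programs with $\kappa\le K$. Then
$$\mu\le2^{14}\,\Theta\,(k+1)\sqrt k\ (K\varepsilon)^{1/k}/K .$$
For $p=2$, (16) attains this bound within a factor $O(\Theta k^{7/2})$. The case $k=1$ shows that merely replacing the entropy by another data-independent perturbation cannot remove the requirement $\mu=O(\varepsilon)$.

## 6 An Example

The gain is already visible on a program with bounded coefficients. Fix $r\ge1$, take $x=(x_0,y_1,y_1',\dots,y_r,y_r')\in U$, and consider
$$\min\ \sum_{l=1}^r2^{-l}y_l\quad\text{s.t.}\quad y_l+2y_l'=2^{-l-2}\,e^Tx\qquad(l=1,\dots,r).$$
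The feasible set is parametrized by the box $0\le y_l\le2^{-l-2}$, and $x_0\ge3/4$ on it. The optimum $x^*$ has $y=0$, and $\Delta=4^{-r-1}$. With $Y=\sum_ly_l$,
$$\|x-x^*\|_2^2\le\tfrac32Y^2,\qquad Y^2\le2\sum_ly_l\sum_{j\ge l}y_j\le c^Tx,\qquad c^Tx\ge2^{-r}Y .$$
So for $p=2$ we have $\kappa\le3/2$ and $\alpha\ge\sqrt{2/3}\;2^{-r}$.

For the entropic perturbation, the gap of Fang's pair is $\mu\sum_jx_j\log(x_0/x_j)$. The entries $y_1,y_1'$ are at most $1/8$ and have sum at least $1/16$. Hence the gap is at least $\mu(\log6)/16>\mu/10$ for every μ.

The entropic primal solution satisfies
$$y_l=\sqrt{x_0y_l'}\,\exp(-2^{-l}/\mu).$$
If $2^{-r}\le\mu<1$, choose $l$ with $\mu/2<2^{-l}\le\mu$. Since $x_0\ge12y_l'$, we get $y_l\ge y_l'$. So the primal error is at least $4^{-l}/12>\mu^2/48$ throughout this range.

For the quadratic perturbation $\frac\mu2\|x\|_2^2$, the derivative of the objective at $x^*$ with respect to $y_r$ is at most $2^{-r}-3\mu/8$. Exactness therefore requires $\mu<2^{2-r}$.

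For the chain, take $\mu=2/(3k(k+1))$, so that $\nu=1/3$. Theorem 2 gives a gap of at most $\frac43\,2^{-k}$ for every $r$. It gives an exactly optimal pair when $k=r+1$, with μ of order $r^{-2}$. For $\varepsilon=10^{-12}$, Fang's pair requires $\mu\le10^{-11}$, while $k=41$ and $\mu=1/2583$ suffice for the chain.

## 7 Concluding Remarks

For linear programs with a given bound on κ, the accuracy obtainable from one unconstrained dual depends on its number of blocks. With $k$ blocks the duality gap can be made of order $\mu^k$, and within the class of Section 5 no higher order is possible.

The choice (16) needs a bound on κ. If none is known, the gap can still be checked directly, and for $p=2$ the averaged pair always has gap at most $\mu/2$. Like the theorem in [7], our results concern exact minimizers, and we make no claim about running time. We leave open the best power of $k$ in (16), and whether dual weights chosen after solving (17) can raise the order.
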